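# Stretched-Exponential Constants for 1-Layer ReLU Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Counting affine pieces shows that a wide ReLU layer with $n$ nodes approximates the Gaussian $e^{-|x|^2}$ on the unit ball of $\mathbb R^d$ with uniform error at least of order $d^2/n^2$. In this work, we show that the optimal error, with arbitrary real weights, is $\exp(d^{2/3+o(1)})/n^2$. The upper bound holds for every $n$, and the lower bound holds once $n$ is large in terms of $d$. Other entire radial functions give every exponent in $(0,1)$ in place of $2/3$. The lower bound counts the pieces of a matrix-valued spline. The upper bound places random knots along a short, incoherent decomposition of $|x|^{2k}$.**

## I. INTRODUCTION

A network with one ReLU layer is piecewise affine, and this limits how well it can follow a curved function. Building on arguments such as [2], Bailey and Telgarsky [1] proved a lower bound of order $1/n^2$ for locally strongly convex targets, with the (negated) Gaussian as their first example. They paired it with a sampling upper bound of order $1/\sqrt n$, and asked for matching bounds and for the dependence of the constants on $d$. Siegel and Xu [3] have since shown that very smooth targets attain the rate $1/n^2$ in $L_2$, up to a logarithm, by an argument with constants at least exponential in $d$. The constant in [1] is of order $d^2$. Exponential lower bounds are known from depth separation [4] [5] [6], but they concern a prescribed accuracy. Such bounds cannot control the constant as $n\to\infty$, since a target that is hard at one accuracy may itself be a finite network.

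In this paper, we show that the constant for the Gaussian is neither polynomial nor exponential. Its logarithm is $d^{2/3}$, up to powers of $\log d$ (Corollary IV.3). We obtain this from a lower bound for polynomial targets, valid as $n\to\infty$, in which higher derivatives take the place of the Hessian. Conversely, we give a nearly matching upper bound for $|x|^{2k}$, valid for all $n$ and $k$.

## II. SETTING

Let $B$ be the unit ball of $\mathbb R^d$, with $d\ge3$, and let $\|\cdot\|$ be the uniform norm on $B$. A network with $n$ nodes has the form
$$\tilde f(x)=\ell(x)+\sum_{i=1}^n a_i\,\mathrm{ReLU}(\langle v_i,x\rangle+b_i),$$
where $\ell$ is affine and all parameters are unrestricted. The term $\ell$ could be replaced by two more nodes. This class contains the one displayed in [1], which has $a_i=1$. Signed weights are needed for a nonconvex target such as the Gaussian.

We write $E_n(f)=\inf\|f-\tilde f\|$ and study the constants
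$$\underline A(f)=\liminf_{n\to\infty}n^2E_n(f)\quad\le\quad\overline A(f)=\sup_{n\ge0}\,(n+1)^2E_n(f).$$
The letters $C,c$ denote positive absolute constants, which may change between occurrences. We use $|S|$ for the volume of a set $S\subseteq\mathbb R^d$, and put $I=[-\frac12,\frac12]$.

Let $\Pi(v)=v^{\otimes k}(v^{\otimes k})^T$. Then $H_kf=\Pi(\nabla)f$ is the $d^k\times d^k$ matrix of partial derivatives of order $2k$. For a matrix $M$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, we write $\|M\|_F$ for the Frobenius norm and put
$$\Phi(M)=\sum_i\sqrt{\sigma_i}.$$
We use two classical facts.

- $\Phi(M+M')\le\Phi(M)+\Phi(M')$ [7].
- A polynomial $p$ of degree at most $q$ with $|p|\le1$ on $I$ satisfies $|p'|\le2q^2$ on $I$ and $|p^{(i)}(0)|\le(2q)^i$. These are the inequalities of A. and V. Markov [8].

## III. MATRIX PIECE COUNTING LOWER BOUND

A smooth function of one linear form has $H_k$ of rank at most one. This underlies the classical catalecticant bound for sums of powers [9], and a related rank test gives depth separation in [6]. Rank counts the directions of a network, while the argument of [1] counts its knots. We combine the two counts by letting the network evolve under the wave equation. Plane waves are closely tied to the Radon transform description of ReLU layers [10].

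**Theorem III.1.** *Let $f$ be a polynomial of degree at most $D$, and let $2\le 2k\le D$. Then*
$$\underline A(f)\ \ge\ (dD)^{-C}\,(2D)^{-2k}\max_{|x|\le1/4}\Phi(H_kf(x))^2 .$$

We need three lemmas. A *spline with $N$ knots* will mean an affine matrix function of $t$ plus $\sum_{i\le N}M_i|t-t_i|$, where each $M_i$ has rank at most one. Knots may coincide.

**Lemma III.2.** *Let $W$ be a $\nu\times\nu$ spline with $N$ knots on an interval $J$ of length $\lambda$. If a matrix quadratic $p$ satisfies $\lambda^{-1}\int_J\|W-p\|_F^2\le\eta^2$, then $\lambda\,\Phi(p'')\le C(N+\nu)\sqrt\eta$.*

*Proof.* Rescale so that $\lambda=1$. Fix $1\le i\le\nu$, and cut $J$ into $q=\lceil6(N+\nu)/i\rceil$ equal parts. Some part has at most $3N/q<i/2$ interior knots and carries squared error at most $3\eta^2/q$.

Let $P$ project onto the orthogonal complement of the ranges of the matrices at these knots. Then $PW$ is affine on this part. The squared $L_2$ distance from $t^2/2$ to the affine functions there is $q^{-5}/720$. Since $P$ has corank less than $i/2$, the Eckart–Young theorem gives
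$$\tfrac i2\,\sigma_i(p'')^2\le\|Pp''\|_F^2\le2160\,q^4\eta^2 .$$
Thus $\sqrt{\sigma_i(p'')}\le C(N+\nu)\sqrt\eta\;i^{-5/4}$, and we sum over $i$. □

**Lemma III.3.** *Let $p$ be a matrix polynomial of degree at most $q$, where $q\ge1$, and let $M=\max_I\Phi(p)$. Then $\Phi(p)\ge M/2$ at all points of $I$ within $1/(36q^4)$ of a maximizer, and $\Phi(p^{(i)}(0))\le(q+1)(2q)^{i/2}M$.*

*Proof.* Choose $t_0,\dots,t_q\in I$ maximizing the absolute Vandermonde determinant. Their Lagrange polynomials satisfy $|l_a|\le1$ on $I$, and $p=\sum_a l_a\,p(t_a)$. Subadditivity and the Markov inequalities give the second claim. They also give $\Phi(p(t)-p(t'))\le3q^2|t-t'|^{1/2}M$, which implies the first. □

Now fix $f$ as in the theorem, a number $A>0$, and a ball $X\subseteq\frac14B$. Consider networks with $n\ge1$ nodes and error at most $A/n^2$. In this section, constants hidden in $O(\cdot)$ may depend on anything except $n$ and the network. After changing parameters, we can write
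$$\tilde f(x)=\ell(x)+\sum_i a_i|\langle v_i,x\rangle+b_i|,\qquad |v_i|=1.$$
Let $g=(\tilde f-f)1_B$. For a smooth even function $m$ on the unit sphere, with scalar or matrix values, define
$$W_m(x,t)=\frac12\sum_i a_i\,m(v_i)\Big(|\langle v_i,x\rangle+b_i+t|+|\langle v_i,x\rangle+b_i-t|\Big).$$
Let $T_m$ be the Fourier multiplier in $x$ with symbol $m(\xi/|\xi|)\cos(t|\xi|)$, and put $G_m=W_m-T_mg$. These are all linear in $m$. Primes denote derivatives in $t$, and we ignore null sets.

**Lemma III.4.** *The following hold on $X\times I$.*

*(a) If $m$ is a homogeneous polynomial of even degree $j\ge2$, then $G_m(x,\cdot)$ is a polynomial of degree at most $\max(j,D)$, and $\partial_t^jG_m(x,0)=m(\nabla)f(x)$.*

*(b) For every smooth even $m$, the function $G_m(x,\cdot)$ is $C^3$, and $x\mapsto\max_I\|G_m'''(x,\cdot)\|_F$ has norm $O(1)$ in $L_2(X)$.*

*Proof.* (a) Let $u=\sum_i t^{2i}\Delta^if/(2i)!$, a polynomial of degree at most $D$. Both $\ell+W_1$ and $u+T_1g$ solve the wave equation with zero initial velocity, and their initial values agree on $B$. By finite propagation speed, they agree where $|x|+|t|<1$.

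Apply $m(\nabla)$ in the sense of distributions. It kills $\ell$, sends $W_1$ to $\partial_t^jW_m$, and sends $T_1g$ to $\partial_t^jT_mg$. Hence $\partial_t^jG_m=m(\nabla)u$, which proves (a).

(b) We may work entry by entry. First take $m$ as in (a), and put $q=\max(j,D)$. Fix $x$, and let $K=\max_I|G_m''|$. By Markov's inequality, $|G_m''|\ge K/2$ on an interval of length $1/(4q^2)$. Cut this interval into $4n$ equal parts. On at least $2n$ of them, $W_m$ is affine.

On such a part $[t_0,t_1]$, integrate $(G_m-W_m)''$ against $(t-t_0)^2(t_1-t)^2$. Integration by parts and Cauchy–Schwarz give $\int_{t_0}^{t_1}|G_m-W_m|^2\ge cK^2(t_1-t_0)^5$. Summing over these parts,
$$K\le Cq^5n^2\,\|T_mg(x,\cdot)\|_{L_2(I)} .$$
By Plancherel's theorem and Markov's inequality, $\max_I|G_m''|$ and $\max_I|G_m'''|$ therefore have norm $O(j^7\sup|m|)$ in $L_2(X)$, uniformly in $j$ and $m$.

A smooth even $m$ is a sum of spherical harmonics of even degrees, whose uniform norms decay faster than any power of the degree. Write its constant term as a multiple of $|v|^2$, and sum the estimates. □

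*Proof of Theorem III.1.* We may assume that $\underline A(f)<\infty$. Take $A>\underline A(f)$ and a sequence of networks as above, with $n\to\infty$.

*Step 1: choosing $X$.* Let $x_0$ maximize $\Phi(H_kf)$ on $\frac14B$. Put $r=1/(144D^4)$ and $X=(1-4r)x_0+rB$. Each point of $X$ lies a fraction $4r$ of the way from $x_0$ to a point of $\frac14B$. Applying Lemma III.3 on these segments gives $\Phi(H_kf)\ge\frac12\Phi(H_kf(x_0))$ on $X$.

Write $M_m(x)=\max_I\Phi(G_m''(x,\cdot))$, and let $\mathbb E$ denote the average over $X$. Lemmas III.3 and III.4(a) give
$$\Phi(H_kf(x_0))\le2(2D)^k\,\mathbb E M_\Pi .$$
It therefore suffices to show that, along a subsequence,
$$\mathbb E M_\Pi\le(dD)^C\sqrt A+o(1).\tag{1}$$

*Step 2: partitioning the directions.* Put $\alpha=r/(3d)$ and $\beta=\alpha/(4d^{3/2})$. A grid of half-open cubes of side $3d\beta$ cuts the sphere into at most $\beta^{-d}$ cells $\Omega$. Let $n_\Omega$ count the nodes for which $v_i$ or $-v_i$ is within $\beta$ of a point of $\Omega$.

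Shift the grid by a uniformly random element of $\beta\{0,\dots,3d-1\}^d$. A fixed ball of radius $\beta$ then meets at most $(1+1/d)^d<3$ cubes on average. So some shift satisfies
$$\sum_\Omega n_\Omega\le6n.\tag{2}$$
There are finitely many shifts, so we pass to a subsequence on which the shift is fixed.

Choose an even integer $j\in[\beta^{-4},2\beta^{-4}]$. With $dw$ the uniform probability measure on the sphere, put
$$P_\Omega(v)=\frac1{\kappa}\int_\Omega\langle v,w\rangle^j\,dw,\qquad
\kappa=\prod_{0\le i<j/2}\frac{2i+1}{2i+d}\ \ge\prod_{0\le i<j/2}\frac{i+1}{i+d}\ \ge\ j^{-d}.$$
Since $\kappa=\int w_1^j\,dw$, these homogeneous polynomials sum to $1$ on the sphere.

Let $\chi$ be smooth and even, with values in $[0,1]$, such that $\chi(z)=0$ for $|z|\le1-\beta^2/2$ and $\chi(z)=1$ for $|z|\ge1-\beta^2/4$. Fix a cell $\Omega$ and a point $w_0\in\Omega$. Inserting $\chi(\langle v,w\rangle)$ and $1-\chi(\langle v,w\rangle)$ in the integral splits $P_\Omega$ into smooth even functions $\phi_0+\phi_1$.

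- We have $0\le\phi_0\le1$. This function is supported within $\alpha$ of $\pm w_0$, and is nonzero at no more than $n_\Omega$ of the $v_i$.
- We have $0\le\phi_1\le j^de^{-j\beta^2/4}\le\beta^{3d}$, since $1/\beta\ge32d$.

Put $m_a=\phi_a\Pi$ for $a=0,1$. Then $W_{m_a}(x,\cdot)$ is a spline with at most $N_a$ knots, where $N_0=2n_\Omega$ and $N_1=2n$.

*Step 3: localizing the error.* Consider the tube $Y=X+Iw_0+2\alpha B$. It is covered by at most $1/\alpha$ balls of radius $r(1+1/d)$, so $|Y|\le3|X|/\alpha$. Define
$$Z_0=T_{m_0}(g1_Y),\qquad R=T_{m_0}(g1_{B\setminus Y}),\qquad Z_1=T_{m_1}g,$$
and let $\eta_a(x)^2=\int_I\|Z_a(x,t)\|_F^2\,dt$. We have $\|\Pi(v)\|_F=1$ on the sphere and $|g|\le A/n^2$ everywhere. Plancherel's theorem gives
$$\mathbb E\eta_0^2\le\frac{3A^2}{\alpha n^4},\qquad
\mathbb E\eta_1^2\le\frac{\beta^{6d}A^2}{r^dn^4}\le\frac{\beta^{4d}A^2}{n^4}.\tag{3}$$

The kernel of $T_{m_0}$ is a sum of two oscillatory integrals with phases $\langle x-y,\xi\rangle\pm t|\xi|$. For $x\in X$, $t\in I$ and $y\in B\setminus Y$, their gradients $x-y\pm t\xi/|\xi|$ have length at least $\alpha$ on the support of the symbol. After smoothly separating the low frequencies, repeated integration by parts in $\xi$ bounds the kernel and each of its $t$-derivatives there. Thus $R''$ and $R'''$ are $O(n^{-2})$, uniformly on $X\times I$.

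Set $F_0=G_{m_0}+R$ and $F_1=G_{m_1}$, so that $W_{m_a}=F_a+Z_a$. By Lemma III.4(b), $\|F_a'''(x,t)\|_F\le K(x)$ for a function $K$ with $\mathbb EK^2=O(1)$.

*Step 4: counting.* Fix $x$. The function $G_{P_\Omega\Pi}''=F_0''+F_1''-R''$ is a polynomial in $t$ of degree at most $j+D$. By Lemma III.3, we have $\Phi(G_{P_\Omega\Pi}'')\ge\frac12M_{P_\Omega\Pi}(x)$ on an interval of length $\lambda_0=1/(36(j+D)^4)$.

Cut that interval into $q=\lceil n^{3/4}\rceil$ equal parts. Some part $J$ has, for both values of $a$, at most $5N_a/q$ interior knots of $W_{m_a}$ and $\int_J\|Z_a\|_F^2\le5\eta_a^2/q$. Apply Lemma III.2 on $J$ to the quadratic Taylor polynomial of $F_a$ at the midpoint $t_*$:
$$\Phi(F_a''(x,t_*))\le C\lambda_0^{-5/4}\,(N_a+qd^k)\,\big(\eta_a(x)+K(x)q^{-3}\big)^{1/2}.$$
Add these two bounds and $\Phi(R'')=O(1/n)$, and average over $x$. Using (3) and $\mathbb E\sqrt{\eta_a}\le(\mathbb E\eta_a^2)^{1/4}$, we obtain
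$$\mathbb EM_{P_\Omega\Pi}\le C\lambda_0^{-5/4}\sqrt A\,\Big(\alpha^{-1/4}\frac{n_\Omega}n+\beta^d\Big)+O(n^{-1/8}).$$
Subadditivity gives $M_\Pi\le\sum_\Omega M_{P_\Omega\Pi}$. There are at most $\beta^{-d}$ cells, and both $1/\lambda_0$ and $1/\alpha$ are at most $(dD)^C$. Together with (2), this proves (1). □

Because of the factor $(dD)^{-C}$, the case $k=1$ does not improve on [1]. The gain comes from large $k$, where $H_kf$ can have very many singular values.

**Corollary III.5.** *Let $f=\sum_{i=0}^Kc_i|x|^{2i}$ and $1\le k\le K$. Then $\underline A(f)\ge(dK)^{-C}|c_k|\,\big(d/(4K)\big)^{2k}$.*

*Proof.* For a standard Gaussian vector $z$, we have $|x|^{2k}=\mathbb E\langle z,x\rangle^{2k}/(2k-1)!!$. Hence $H_kf(0)=c_k2^kk!\,\mathbb E\,\Pi(z)$. For a symmetric $k$-tensor $T$, projecting onto the Hermite polynomials of degree $k$ gives $\mathbb E\langle T,z^{\otimes k}\rangle^2\ge k!\,\|T\|_F^2$. These tensors form a space of dimension $\binom{d+k-1}k\ge d^k/k!$. Therefore $\Phi(H_kf(0))^2\ge|c_k|d^{2k}$, and the theorem applies with $D=2K$. □

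For example, take $f=|x|^2+k^{-2}|x|^{2k}$ with $k=\lceil d/16\rceil$. Its Hessian has eigenvalues in $[2,6]$ throughout $B$, yet $\underline A(f)\ge e^{cd}$ for large $d$.

## IV. UPPER BOUND

Our upper bound writes $|x|^{2k}$ as a sum of powers of linear forms and interpolates each power on a randomly shifted grid. Short signed decompositions using sparse vectors are known [11] [12], and the inclusion–exclusion step below is the idea behind Smolyak's formulas [13]. However, many sparse vectors can correlate with a single input, and their interpolation errors then accumulate. We prevent this by inserting random rotations at about $\log\log d$ scales.

**Theorem IV.1.** *For an absolute constant $C$, with $L=(\log d)^C$ and $\Lambda=d^{C\log\log d}$, every $k\ge1$ satisfies*
$$\overline A(|x|^{2k})\le\Lambda\,\big(L\max(1,d/k)\big)^{2k}.$$

**Lemma IV.2.** *There are absolute constants $C_1,C_2$ with the following property. Let $k\ge2$ and $h\ge0$ be integers with $\rho:=d/k\le9\cdot2^{2^h}$. Then $|x|^{2k}=\sum_{j=1}^Nw_j\langle v_j,x\rangle^{2k}$, where $|w_j|\le1$, $|v_j|\le1$,*
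$$N\le\big(C_1^{h+1}\max(1,\rho)\big)^k,\qquad V:=\max_{x\in B}\sum_j\langle v_j,x\rangle^{4k-4}\le(C_2^kd)^{h+1},$$
*and $Qv_j\in\mathbb Z^d$ for $Q=k!\,\lceil2\sqrt k\rceil\,((4d^6)!)^{dh}$.*

*Proof.* Suppose first that $\rho\le18$, which covers $h=0$. Expand $|x|^{2k}$ into at most $2^{19k}$ monomials $\frac{k!}{\gamma!}x^{2\gamma}$, with $|\gamma|=k$. To each, apply the polarization identity
$$l_1\cdots l_{2k}=\frac1{4^k(2k)!}\sum_{\epsilon\in\{\pm1\}^{2k}}\epsilon_1\cdots\epsilon_{2k}\Big(\sum_i\epsilon_il_i\Big)^{2k},$$
taking $2\gamma_a$ of the forms $l_i$ to be $x_a/\lceil\sqrt{\gamma_a}\rceil$ whenever $\gamma_a>0$. Each resulting vector has length at most $2\sqrt k$, and we divide it by $\lceil2\sqrt k\rceil$. Since $\prod_a\lceil\sqrt{\gamma_a}\rceil^{2\gamma_a}\le(4e)^k\gamma!$, each coefficient then has size at most
$$\frac{k!\,(4e)^k(9k)^k}{4^k(2k)!}\le25^k .$$
Split each term into $25^k$ equal copies. This gives $V\le N\le C^k$, with the required denominators.

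For $\rho>18$ we use induction on $h$. Put $b=\lceil\sqrt\rho\rceil$. Let block $0$ consist of $kb$ coordinates, and divide the rest into at most $k\sqrt\rho$ blocks of size at most $b$. Let $y_i$ be the squared norm of $x$ on block $i$. With $S$ ranging over sets of blocks other than block $0$,
$$|x|^{2k}=\sum_{\#S\le k}\ \sum_{T\subseteq S}(-1)^{\#(S\setminus T)}\Big(y_0+\sum_{i\in T}y_i\Big)^k .$$
Indeed, the inner sum collects the monomials whose variables other than $y_0$ are exactly those in $S$. The number of terms is at most $2^k\rho^{k/2}(1+\rho^{-1/2})^{k\sqrt\rho}\le(2e\sqrt\rho)^k$.

Each term is $\pm|x_U|^{2k}$, where $x_U$ is the projection onto a coordinate subspace with $\sqrt\rho\le\dim U/k\le3\sqrt\rho$. The lemma applies in $U$ with $h-1$. For $C_1\ge6e$, the total length is
$$N\le(2e\sqrt\rho)^k(3C_1^h\sqrt\rho)^k\le(C_1^{h+1}\rho)^k.$$

We are free to rotate the decomposition of each term within its subspace $U$. Every orthogonal map of $U$ is within $d^{-1/2}$, in operator norm, of one with denominators dividing $((4d^6)!)^d$. To see this, write it as a product of at most $d$ reflections, and replace each unit normal $a$ by an integer vector $z$ nearest to $d^3a$. Then $|z|^2\le4d^6$, and each reflection moves by at most $4d^{-5/2}$.

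Independently for each term, draw a Haar orthogonal map and round it to a nearest such map $O$. Put $p=4k-4$. A coordinate of a uniform unit vector in $U$ has $L_p$ norm at most $\sqrt{p/\dim U}$. So for $v\in U$ and $|v|,|x|\le1$,
$$\mathbb E\langle Ov,x\rangle^p\le\big(2\sqrt{p/\dim U}\big)^p\le256^k\rho^{1-k}.$$
For fixed $x\in B$, the sum $\sum_j\langle v_j,x\rangle^p$ over the rotated vectors thus has mean $\mu\le(256\,C_1^{h+1})^kd$. By induction, it is a sum of independent contributions in $[0,V']$, where $V'=(C_2^kd)^h$. Since $e^z\le1+2z$ on $[0,1]$, it exceeds $2\mu+2dV'$ with probability at most $e^{-2d}<5^{-d}$.

Some choice of rotations therefore satisfies this bound on a $\frac12$-net of the sphere with at most $5^d$ points. The $p$-th root of the sum is a seminorm in $x$, so $V\le2^p(2\mu+2dV')$. This is at most $(C_2^kd)^{h+1}$ when $C_2$ is large enough in terms of $C_1$. □

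*Proof of Theorem IV.1.* Take the decomposition from the lemma with $h=\lceil\log_2\log_2d\rceil$. For $k=1$, use $|x|^2=\sum_jx_j^2$ and $Q=1$ instead. Let $0<\delta\le1/(5kd)$. The linear interpolant of a function $F$ on the grid $\delta(\mathbb Z+\theta)$ has the value
$$\mathcal I_\tau F(t)=(1-\tau)F(t-\delta\tau)+\tau F(t+\delta(1-\tau))$$
at $t$, where $\tau$ is the fractional part of $t/\delta-\theta$.

We first make the interpolation unbiased. For $R\ge1/d$, give the polynomials $\sum_{i\le2k}a_it^i$ the norm $\sum|a_i|R^i$. Differentiation has norm at most $2k/R$. Hence $\mathcal A=\int_0^1\mathcal I_\tau\,d\tau$, an average of translations by at most $\delta$, is within $e^{2/5}-1<\frac12$ of the identity. So $F=\mathcal A^{-1}t^{2k}$ satisfies $|F^{(i)}|\le2(2k)^iR^{2k-i}$ on $[-R,R]$, for every such $R$.

Let $\omega(t,\tau)=\delta^{-2}(\mathcal I_\tau F(t)-t^{2k})$, extended with period $1$ in $\tau$. It is continuous and has mean zero in $\tau$. Linear interpolation errs by at most $\delta^2\max|F''|/8$, so
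$$|\omega(t,\tau)|\le2k^2(|t|+1/d)^{2k-2}.\tag{4}$$
Differentiating gives $|\partial_t\omega|\le\max|F'''|$ and $|\partial_\tau\omega|\le\max|F''|$, with maxima over $[t-\delta,t+\delta]$. Thus $\omega$ is $C^k$-Lipschitz for $|t|\le1$.

Draw independent uniform shifts $\theta_j\in[0,1]$. In the $j$-th term of the decomposition, replace $t^{2k}$ by the interpolant of $F$ on $\delta(\mathbb Z+\theta_j)$. On $B$, the result is a network with at most $3N/\delta$ nodes. Its error at $x$ is $\delta^2Z(x,x/\delta)$, where
$$Z(x,y)=\sum_jw_j\,\omega\big(\langle v_j,x\rangle,\ \langle v_j,y\rangle-\theta_j\big).$$

The function $Z$ is $C^kN$-Lipschitz and has period $Q$ in each coordinate of $y$. Its supremum over $B\times\mathbb R^d$ is therefore determined, to within $1$, by a net of at most $\exp((dk)^C)$ points. The size of this net does not depend on $\delta$, which is why we kept the $v_j$ rational.

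At each net point, $Z$ is a sum of independent centered variables. By (4), the squares of their bounds sum to at most
$$4k^416^k\big(V+Nd^{4-4k}\big)\le(C^kd)^{h+1},$$
where $V=N=d$ if $k=1$. Hoeffding's inequality and a union bound give shifts with $\sup|Z|\le(C^kd)^{C(h+1)}$.

For $n\ge15kdN$, take $\delta=3N/n$. For smaller $n$, use the zero network, which has error $1$. In both cases, $(n+1)^2E_n(|x|^{2k})\le N^2(C^kd)^{C(h+1)}$. The theorem follows from the bound on $N$ and from $h+1\le C\log\log d$. □

We now combine the two theorems.

**Corollary IV.3.** *Fix $s,a,b>0$. Let $f(x)=\sum_{k\ge0}c_k|x|^{2k}$, where $(ak^{-s})^k\le|c_k|\le(bk^{-s})^k$ for all $k\ge1$. For $d\ge d_0(s,a,b)$,*
$$\frac{d^{2/(2+s)}}{(\log d)^{C_s}}\ \le\ \log\underline A(f)\ \le\ \log\overline A(f)\ \le\ d^{2/(2+s)}(\log d)^{C_s},$$
*where $C_s$ depends only on $s$. In particular, both constants are $\exp(d^{2/3+o(1)})$ for $e^{-|x|^2}$ and for $e^{|x|^2}$, and both are $\exp(d^{1/2+o(1)})$ for $\cos|x|$.*

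*Proof.* First, $\overline A^{1/3}$ is subadditive. Given finitely many functions $f_k$, put $\gamma_k=\overline A(f_k)^{1/3}$ and $\gamma=\sum\gamma_k$, omitting the affine functions. Give $\lceil(n+1)\gamma_k/\gamma\rceil-1$ nodes to $f_k$. This uses at most $n$ nodes, and shows that $E_n(\sum f_k)\le\gamma^3/(n+1)^2$. The inequality passes to uniformly convergent series.

Put $K_0=(bL^2d^2)^{1/(2+s)}$ and $K=\lceil3K_0\rceil$, so that $K\le d$ for large $d$. Theorem IV.1 gives
$$\overline A(c_k|x|^{2k})\le\begin{cases}\Lambda\,(K_0/k)^{(2+s)k},&1\le k\le d,\\ \Lambda\,(bL^2d^{-s})^k,&k>d.\end{cases}$$
For large $d$, this is at most $\Lambda e^{(2+s)K_0}$ when $k\le K$, and at most $\Lambda8^{-k}$ when $k>K$. Hence $\overline A(f)\le\Lambda(K+1)^3e^{(2+s)K_0}$, which is the upper bound.

Let $p=\sum_{k\le K}c_k|x|^{2k}$. The same estimates give $\overline A(f-p)\le\Lambda8^{-K}\le1$. From $E_{2n}(p)\le E_n(f)+E_n(f-p)$, we obtain $\underline A(f)\ge\frac14\underline A(p)-1$. Choose
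$$k=\Big\lfloor\Big(\frac{ad^2}{16eK^2}\Big)^{1/s}\Big\rfloor .$$
For large $d$, we have $d^{2/(2+s)}(\log d)^{-C_s}\le k\le K$. Corollary III.5 gives $\underline A(p)\ge(dK)^{-C}e^k$, which proves the lower bound after increasing $C_s$.

The two exponentials have $|c_k|=1/k!$, so $s=1$. The cosine has $|c_k|=1/(2k)!$, so $s=2$. □

## V. CONCLUSIONS AND FUTURE WORK

For the Gaussian, we have shown that the constant $d^2$ in the lower bound of [1] can be raised to $\exp(d^{2/3-o(1)})$ as $n\to\infty$, and that the exponent $2/3$ cannot be raised further. A gap of a power of $\log d$ remains in the logarithm of the constant. It comes from the $\log\log d$ levels of Lemma IV.2, and a decomposition with a bounded number of levels would close it. We have not determined how large $n$ must be before the lower bound takes effect. Doing so would help describe how the sampling rate $1/\sqrt n$ gives way to the rate $1/n^2$.

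## References

[1] B. Bailey & M. Telgarsky, *General Bounds for 1-Layer ReLU approximation.* SampTA (2019).

[2] S. Liang & R. Srikant, *Why deep neural networks for function approximation?* ICLR (2017).

[3] J. W. Siegel & J. Xu, *High-order approximation rates for shallow neural networks with cosine and ReLU$^k$ activation functions.* arXiv:2012.07205.

[4] R. Eldan & O. Shamir, *The power of depth for feedforward neural networks.* COLT (2016).

[5] I. Safran, R. Eldan & O. Shamir, *Depth separations in neural networks: What is actually being separated?* COLT (2019).

[6] Z. Zhu & J. Ren, *Depth Separation and Sharp Approximation Bounds under Product Distributions.* arXiv:2612.41251.

[7] C. A. McCarthy, *$c_p$.* Israel Journal of Mathematics **5** (1967), 249–271.

[8] G. V. Milovanović, D. S. Mitrinović & Th. M. Rassias, *Topics in Polynomials: Extremal Problems, Inequalities, Zeros.* World Scientific (1994).

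[9] B. Reznick, *Sums of even powers of real linear forms.* Memoirs of the AMS **96** (1992), no. 463.

[10] G. Ongie, R. Willett, D. Soudry & N. Srebro, *A function space view of bounded norm infinite width ReLU nets: The multivariate case.* ICLR (2020).

[11] C. Flavi, *Decompositions of powers of quadrics.* arXiv:2411.03161.

[12] T. Dillon, *Fixed-strength spherical designs.* arXiv:2502.06002.

[13] S. A. Smolyak, *Quadrature and interpolation formulas for tensor products of certain classes of functions.* Doklady Akademii Nauk SSSR **148** (1963), 1042–1045.
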